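# Exact Consistency of Maximum Likelihood ICA with Misspecified Gaussian Mixture Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum likelihood independent component analysis (ICA) in which each source density is learned as a mixture of $K$ Gaussians, although the true sources are not Gaussian mixtures. This estimator has been used since the 1990s. Its known guarantees assume a correct model, let $K$ grow with the sample size, or only check that the true unmixing matrix is a stationary point. We prove that a fixed $K$ is enough. For any compact class of non-Gaussian sources with finite Fisher information and fourth moment, there is a $K_0$, independent of the dimension, such that for all $K\ge K_0$ the population likelihood is maximized exactly at the separating matrices. The estimator then converges at the parametric rate. For every $K\ge2$, the separating matrices are strict local maximizers up to scaling, on a neighborhood that depends on neither $K$ nor the dimension. The proof establishes an entropy power inequality for the cross-entropy of the best mixture fit. We also show that the components need separate variances: if they share one, then for every $K$ there are smooth non-Gaussian sources for which no rotation has lower likelihood than the true one.

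## 1 Introduction

Independent component analysis recovers independent signals from an unknown invertible linear mixture of them. If at most one signal is Gaussian, they are identifiable up to order and scale (Comon, 1994). A standard approach maximizes a likelihood, as in Infomax (Bell and Sejnowski, 1995).

The likelihood requires a density for each source, and these densities are unknown. A suitably scaled true unmixing matrix remains a stationary point when the assumed densities are wrong. It can, however, stop being a maximizer, and separation then fails (Amari et al., 1997; Cardoso, 1998).

**Learned mixture densities.** A long-standing remedy is to model each source by a small mixture and to learn it together with the unmixing matrix (Moulines et al., 1997; L. Xu et al., 1998; Attias, 1999). The same estimator is used for structural vector autoregressions (Fiorentini and Sentana, 2023). With a fixed number of components, the model is still wrong. Approximation arguments only place its maximizer near the truth, which leaves room for a bias that no amount of data removes. This raises the following question.

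> *Does maximum likelihood ICA with a fixed number of Gaussian components recover the exact unmixing matrix when the sources are not Gaussian mixtures?*

We show that it does once the number of components passes a finite threshold. Our contributions are as follows.

- We prove that the misspecified likelihood identifies the unmixing matrix globally and exactly. The threshold is uniform over compact classes of sources and independent of the dimension. To our knowledge, this is the first global identification result for this estimator under misspecification.
- We prove that two components always suffice locally. Local stability also survives when the mixtures are fitted only to a local optimum, provided that the fits are non-Gaussian.
- We show that the local guarantee fails, for every number of components, when the components share a variance.

### 1.1 Independent component analysis (ICA)

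We observe $X=AS\in\mathbb R^n$. The matrix $A$ is invertible, and the sources $S_1,\dots,S_n$ are independent and *standardized*, meaning that they have mean $0$ and variance $1$. For an invertible $W$, put $G=WA$ and define the *crosstalk*
$$
\mathcal C(G)=\sum_{i=1}^n\Big(1-\frac{\max_jG_{ij}^2}{\sum_jG_{ij}^2}\Big).
$$
It vanishes exactly when $G$ is a scaled permutation matrix. In that case we call $W$ *separating*.

**Definition 1.** A set $\mathcal S$ of standardized non-Gaussian densities is a *regular class* if $\{\sqrt f:f\in\mathcal S\}$ is compact in the Sobolev space $H^1(\mathbb R)$ and $\sup_{f\in\mathcal S}\int_{|y|>R}y^4f\to0$ as $R\to\infty$. The sources are *drawn from* $\mathcal S$ if each has a density in $\mathcal S$, except that one may be standard Gaussian.

Any finite set of non-Gaussian sources with finite Fisher information and fourth moment is a regular class. For any $B,b>0$, so is the set of all standardized $f$ with $\|(\sqrt f)''\|_2\le B$, $\int|y|^5f\le B$ and $\mathrm{KL}(f\|\phi)\ge b$, where $\phi$ is the standard Gaussian density.

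### 1.2 Gaussian mixture source densities

Let $\mathcal F_K$ be the set of densities
$$
p_\theta(y)=\sum_{k=1}^K\frac{\pi_k}{\sqrt{v_k}}\,\phi\Big(\frac{y-\mu_k}{\sqrt{v_k}}\Big),\qquad \pi_k>0,\quad\sum_k\pi_k=1,\quad v_k>0 .
$$
All weights, means and variances are learned. Components may coincide, so $\mathcal F_K\subset\mathcal F_{K+1}$.

A *best fit* for a random variable $Y$ is a maximizer of $\mathbb E\log p(Y)$ over $\mathcal F_K$. A *stationary fit* is a mixture at which the derivatives of $\mathbb E\log p(Y)$ in all means and variances vanish. Best fits and fixed points of population EM are stationary.

### 1.3 Loss function of maximum likelihood ICA

The population negative log-likelihood and its profile are
$$
\mathcal L(W,\theta_1,\dots,\theta_n)=-\log|\det W|-\sum_i\mathbb E\log p_{\theta_i}\big((WX)_i\big),\qquad
\mathcal L_K(W)=\inf_\theta\mathcal L(W,\theta).
$$
Define the *mixture entropy* $h_K(Y)=\inf_{p\in\mathcal F_K}-\mathbb E\log p(Y)$. It equals the differential entropy $h(Y)$ plus the KL error of the best approximation in $\mathcal F_K$. The next fact is immediate, since $\mathcal F_K$ is closed under rescaling and reflection.

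**Fact 2.** For $a\ne0$ we have $h_K(aY)=h_K(Y)+\log|a|$. Moreover,
$$
\mathcal L_K(W)-\mathcal L_K(A^{-1})=\sum_ih_K\big((GS)_i\big)-\sum_jh_K(S_j)-\log|\det G|, \tag{1}
$$
and this quantity is unchanged by scaling or permuting the rows of $G$.

With $h$ in place of $h_K$, expression (1) is the mutual information of the outputs and is therefore nonnegative. With $h_K$, it also contains a difference of approximation errors, which has no evident sign. A sum of sources can be easier to approximate than the sources themselves.

### 1.4 Notation

If $Y$ has density $f$ with $\sqrt f\in H^1$, its score is $\rho=f'/f$ and its Fisher information is $J(Y)=\mathbb E\rho(Y)^2=4\|(\sqrt f)'\|_2^2$. The score of a mixture $p$ is $s=p'/p$. The entropy powers are $N=e^{2h}/(2\pi e)$ and $N_K=e^{2h_K}/(2\pi e)$, so $N(Y)\le N_K(Y)\le\operatorname{Var}Y$. We write $h_\infty=h$ and $N_\infty=N$.

Given a regular class, put $\bar{\mathcal S}=\mathcal S\cup\{\phi\}$, with the topology of $H^1$ convergence of square roots. We identify variables with their laws in expressions such as $S\in\mathcal S$. The set $\mathcal Z$ consists of all finite sums $\sum_jb_jU_j$ with $\sum_jb_j^2=1$ and independent $U_j\in\bar{\mathcal S}$. In a sum $S+tZ$, the two terms are always independent.

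### 1.5 Technical overview

**A fitted score is a projection of the true score.** Raising all component variances is the same as running the heat equation on the mixture. Stationarity in this direction, combined with Stein's identity, gives $\mathbb E[\rho s]=\mathbb E[s^2]$. Hence $\mathbb E s^2\le J(Y)$, however many components there are and however narrow they become.

**A de Bruijn inequality that is uniform in $K$.** We use this bound to show that leaking an amount $t$ of other sources into a non-Gaussian source raises its mixture entropy by strictly more than $t^2/2$. The range of $t$ does not depend on $K$. The determinant in (1) can offset at most $t^2/2$.

**An entropy power inequality for mixture entropy.** Near a single source we use the de Bruijn inequality. Away from the sources, the classical entropy power inequality has enough slack to absorb the approximation error. Hadamard's inequality then gives the global result.

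## 2 Related work

### 2.1 ICA with fixed or parametric source models

Local stability conditions for a fixed source model are classical (Amari et al., 1997; Cardoso, 1998). Forré (2026) gives a recent self-contained account. Extended Infomax switches between two models in order to meet these conditions (Lee et al., 1999).

The closest precedent for our local analysis is Pham and Garat (1997). They replace the score by its least-squares projection onto a fixed linear space of functions, which leads to stability conditions and covariances of the form we obtain. We show that likelihood fitting of a Gaussian mixture has such a projection property automatically.

Gouriéroux et al. (2017) and Fiorentini and Sentana (2023) study misspecified likelihoods in econometrics, the latter with finite Gaussian mixtures. They show that the expected likelihood equations hold at the true unmixing matrix, up to scale. To our knowledge, neither proves that this solution maximizes the mixture likelihood, locally or globally.

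### 2.2 ICA with nonparametric source models

Chen and Bickel (2006) obtain efficiency from a growing spline basis and a consistent initial estimator. Eloyan and Ghosh (2013) use Gaussian mixtures whose size grows. Samworth and Yuan (2012) prove exact identification with misspecified log-concave source densities, which is the closest precedent for our global result. Their proof uses the fact that the log-concave projection of a product law is a product. Their class is infinite-dimensional and contains no multimodal densities.

The link between source separation and the entropy power inequality goes back to Donoho (1981). Expansions of Shannon entropy under a small non-Gaussian perturbation appear in Pham (2005) and Rioul (2011). The quantity $h_K$ is an instance of the predictive entropy of Y. Xu et al. (2020).

### 2.3 Stationary points of mixture likelihoods

Chen et al. (2020) rewrite the stationarity conditions of a unit-variance location mixture using Stein's identity. For data from one Gaussian, W. Xu, Fazel and Du (2024) use that identity to express a directional derivative of the loss as an expected squared norm. Lemma 10 applies this technique in the variance direction and to arbitrary data. Lemma 15 uses their pairwise formula for the derivative of an average weighted by membership probabilities. The heat-equation relation between mean and variance derivatives is also familiar from information matrix tests for mixtures (Amengual et al., 2024).

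## 3 Main results

Section 3.1 gives the positive results, and Section 3.2 shows that separate variances are needed. Complete proofs are in the appendix.

### 3.1 Exact identification with finitely many components

**Theorem 3 (Main result).** For every regular class $\mathcal S$ there are $c,r>0$ and an integer $K_0$, depending only on $\mathcal S$, with the following property. Let $n$ be arbitrary, let the sources be drawn from $\mathcal S$, and let $A,W$ be invertible. Then
$$
\mathcal L_K(W)-\mathcal L_K(A^{-1})\ \ge\ c\,\mathcal C(WA)
$$
in each of the following cases.

- **(a) Global.** $K\ge K_0$.
- **(b) Local.** $K\ge2$ and, after reordering its rows, $G=WA$ satisfies $\sum_{j\ne i}G_{ij}^2\le r^2G_{ii}^2$ for every $i$.

In particular, for $K\ge K_0$ the global minimizers of $\mathcal L_K$ are exactly the separating matrices.

**Remark 4.** The bound contains no approximation error. The fitted densities stay a positive distance from the true ones, yet the unmixing matrix has no bias.

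**Remark 5.** The constants come from compactness and are not explicit. We do not know whether $K_0=2$ always works. The theorem also does not say that local search finds the global optimum. Even the exact entropy criterion can have spurious local minima (Pham and Vrins, 2005).

Theorem 3 yields a guarantee for the sample estimator. The sample likelihood of a mixture is unbounded as a variance tends to zero, so we restrict the mixture parameters to a compact set.

**Corollary 6.** Fix $n$ sources drawn from $\mathcal S$ and $K\ge K_0$. Let $\Theta$ be a compact set of mixture parameters containing a best fit for each source. Let $(\hat W,\hat\theta)$ minimize the empirical version of $\mathcal L$, based on $T$ independent observations, over invertible $W$ and $\theta\in\Theta^n$. Then, after reordering rows,
$$
\hat WA=D(I+\Delta),\qquad \Delta\to0\ \text{ a.s.},\qquad \Delta=O_P(T^{-1/2}),
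$$
where $D$ is diagonal and $\Delta$ has zero diagonal.

Suppose also that each source has a unique best-fitting density, with score $s_i$, and put $J_i=\mathbb E s_i(S_i)^2$. Then for $i\ne j$,
$$
\sqrt T\begin{pmatrix}\Delta_{ij}\\ \Delta_{ji}\end{pmatrix}\ \Rightarrow\ \mathcal N\left(0,\begin{pmatrix}J_i&1\\1&J_j\end{pmatrix}^{-1}\right).
$$
Moreover, $J_i\le J(S_i)$, and $J_i\to J(S_i)$ as $K\to\infty$.

This covariance is the Cramér–Rao bound for ICA (Tichavský et al., 2006) with each $J(S_i)$ replaced by $J_i$. Misspecification requires no sandwich correction.

The next result needs no smoothness and allows the mixtures to be stuck at local optima.

**Theorem 7 (Stability at local fits).** Let the sources be standardized and have densities. For each $i$, let $\theta_i^*$ be a local maximizer of $\theta\mapsto\mathbb E\log p_\theta(S_i)$. Suppose that at most one $p_{\theta_i^*}$ is a Gaussian density. Then there is $c>0$ such that
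$$
\mathcal L(W,\theta)-\mathcal L(A^{-1},\theta^*)\ge c\,\mathcal C(WA)
$$
for all $(W,\theta)$ near $(A^{-1},\theta^*)$.

If $K\ge2$, the source densities are bounded and at most one source is Gaussian, then best fits exist and satisfy these hypotheses.

### 3.2 Necessity of separate variances

Let $\mathcal T_K\subset\mathcal F_K$ consist of the mixtures whose components share one learned variance. Let $\mathcal L_K^{\rm tied}$ be the corresponding profile loss.

**Theorem 8 (Failure of tied variances).** For every $K$ there is a smooth, standardized, non-Gaussian density $f$ with finite Fisher information and $\frac12\phi\le f\le\frac32\phi$ whose unique best fit in $\mathcal T_K$ is $\phi$. If all sources have density $f$, then
$$
\mathcal L_K^{\rm tied}(OA^{-1})\le\mathcal L_K^{\rm tied}(A^{-1})\qquad\text{for every orthogonal matrix }O .
$$

**Remark 9.** The set $\{f\}$ is a regular class. By Theorem 3(b), two components with separate variances identify the unmixing matrix locally for these same sources.

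## 4 Proof overview

### 4.1 Why approximation arguments do not suffice

Let $\delta_K$ be the KL error of the best fits to the sources. Comparison with mutual information shows, at best, that minimizers of $\mathcal L_K$ lie within distance of order $\sqrt{\delta_K}$ of a separating matrix. A Taylor expansion shows, at best, that the truth is optimal within some radius $r_K$. This radius depends on higher derivatives of the fitted log-densities, which can blow up as components narrow. Neither argument ensures that $r_K$ exceeds $\sqrt{\delta_K}$.

We avoid higher derivatives. We differentiate the mixture entropy only once, refit the mixture at every point of the path, and control the derivative through the $L^2$ norm of the fitted score.

### 4.2 Proof ideas for Theorem 3

**Proof roadmap.** We first bound the fitted score. We then derive a de Bruijn inequality that is uniform in $K$. Finally, we extend it to an entropy power inequality.

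**Step 1: The score identity.**

**Lemma 10.** Let $p$ be a stationary fit for a variable $Y$ with finite variance. Then
$$
\mathbb E s(Y)=0,\qquad \mathbb E[Ys(Y)]=-1,\qquad -\mathbb E s'(Y)=\mathbb E s(Y)^2 .
$$
If $Y$ is standardized and has a density, then $\mathbb E s(Y)^2\ge1$, with equality only for $p=\phi$. If $J(Y)<\infty$, then
$$
\mathbb E[\rho(Y)s(Y)]=\mathbb E s(Y)^2\le J(Y).
$$

**Step 2: A uniform de Bruijn inequality.**

Let $p$ be a best fit for $Y=S+tZ$. With $p$ held fixed, the derivative of the cross-entropy in $t$ is $-\mathbb E[Zs(Y)]$. For Gaussian $Z$, Tweedie's formula gives $\mathbb E[Z\mid Y]=-t\rho(Y)$, so Lemma 10 turns this derivative into $t\,\mathbb E s(Y)^2$. For general $Z$, Tweedie's formula holds approximately in $L^2$, and the bound on $\mathbb E s^2$ makes that sufficient.

We state the two lemmas we need in terms of sequences. Call $Y_m=S^{(m)}+t_mZ_m$ a *vanishing perturbation of* $S$ if $S^{(m)}\to S$ in $\bar{\mathcal S}$, $Z_m\in\mathcal Z$ and $0\le t_m\to0$.

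**Lemma 11.** Let $Y_m$ be a vanishing perturbation with $t_m>0$, and let $\rho_m$ be its score. Then
$$
\mathbb E\Big(t_m^{-1}\mathbb E[Z_m\mid Y_m]+\rho_m(Y_m)\Big)^2\to0 .
$$

**Lemma 12.** Let $Y_m$ be a vanishing perturbation of $S$, and let $s_m$ be the score of a best fit for $Y_m$ in $\mathcal F_{K_m}$.

- (a) If $K_m\to\infty$, then $h_{K_m}(Y_m)\to h(S)$ and $\mathbb E s_m(Y_m)^2\to J(S)$.
- (b) If $K_m=K\ge2$ is constant and $S\in\mathcal S$, then $\liminf_m\mathbb E s_m(Y_m)^2>1$.

Integrating the derivative gives the following estimate.

**Proposition 13 (Uniform de Bruijn inequality).**

- (a) For every $\eta>0$ there are $K_1$ and $r>0$ such that, for all $K_1\le K\le\infty$, $S\in\bar{\mathcal S}$, $Z\in\mathcal Z$ and $0\le t\le r$,
$$h_K(S+tZ)\ge h_K(S)+\tfrac12\big(J(S)-\eta\big)t^2 .$$
- (b) There are $\eta_0,r>0$ such that, for all $K\ge2$, $S\in\mathcal S$, $Z\in\mathcal Z$ and $0\le t\le r$,
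$$h_K(S+tZ)\ge h_K(S)+\tfrac12(1+\eta_0)t^2 .$$

Part (b), with a determinant bound, proves Theorem 3(b).

**Step 3: From local to global.**

The radius in Proposition 13(a) does not shrink as $K$ grows. We can therefore fix it first and then choose $K_0$ to handle all remaining directions.

**Theorem 14 (Entropy power inequality for mixture entropy).** There are $\kappa\in(0,1]$ and $K_0\ge2$, depending only on $\mathcal S$, such that for all $K\ge K_0$, all sources drawn from $\mathcal S$ and all unit vectors $a\in\mathbb R^n$,
$$
N_K\Big(\sum_ja_jS_j\Big)\ \ge\ \sum_ja_j^2N_K(S_j)+\kappa\big(1-\max_ja_j^2\big).
$$

Applying this to each row of $G$ proves Theorem 3(a).

### 4.3 Proof ideas for Theorem 8

A tied mixture that is close to $\phi$ must have its common variance close to $1$. It therefore sees a perturbation of $\phi$ only after smoothing by a Gaussian of variance close to $1$. We run the heat equation backward from $-\sin^{2b}x$, with $b$ large. This gives a perturbation whose smoothed version is nonpositive up to a very small error, so no tied mixture gains from it.

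## 5 Conclusion

Maximum likelihood ICA with Gaussian mixture sources is exactly consistent with a fixed number of components, even though the model is misspecified. The number required does not grow with the dimension, and two components always suffice locally. Two questions remain: whether $K_0$ has a useful explicit bound, and whether two components suffice globally. The second would follow from Theorem 14 with $K_0=2$.

## A Auxiliary lemmas

We use the following classical facts (Stam, 1959; Carlen, 1991; Carlen and Soffer, 1991). Let $U,V$ be independent with finite variances, and let $U$ have a bounded density.

- **(C1)** $N(U)\le\operatorname{Var}U$, with equality only for Gaussian $U$.
- **(C2)** If $V$ also has a bounded density, then $N(U+V)\ge N(U)+N(V)$, with equality only if both are Gaussian.
- **(C3)** If $J(U)<\infty$, then $J(U+V)\le J(U)$ and $N(U)J(U)\ge1$. The last inequality is strict unless $U$ is Gaussian.

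In particular, $J(S)>1$ for $S\in\mathcal S$.

**Lemma 15 (Regularity of mixtures).** On any compact set of parameters there is a constant $C$ such that, for all $y$,
$$
|s_\theta'(y)|\le C,\qquad |\log p_\theta(y)|+\|\nabla_\theta\log p_\theta(y)\|+\|\nabla_\theta s_\theta(y)\|\le C(1+y^2).
$$

*Proof.* Let $\psi_k(y)$ be the posterior probability of component $k$, and put $\ell_k(y)=-(y-\mu_k)/v_k$. Then $s=\sum_k\psi_k\ell_k$, and
$$
\psi_k'=\sum_l\psi_k\psi_l(\ell_k-\ell_l),\qquad s'=-\sum_k\frac{\psi_k}{v_k}+\frac12\sum_{k,l}\psi_k\psi_l(\ell_k-\ell_l)^2 .
$$
The function $Q=\log(\psi_k/\psi_l)=q_2y^2+q_1y+q_0$ has bounded coefficients, and $Q'=\ell_k-\ell_l$. We have $\psi_k\psi_l\le e^{-|Q|}$ and $Q'^2=4q_2Q+q_1^2-4q_2q_0$. So $\psi_k\psi_lQ'^2$ is bounded, and hence so are $s'$ and $\psi_k'$.

Each coordinate of $\nabla_\theta\log p_\theta$ is some $\psi_k$ times a polynomial of degree at most two with bounded coefficients. Its derivative in $y$ is the corresponding coordinate of $\nabla_\theta s_\theta$. The remaining bounds follow. ∎

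**Lemma 16 (Limits of fits).** Let $Y_m\to Y$ in law, where all these variables have finite variance and densities bounded by $B$. Let $p_m\in\mathcal F_K$ satisfy $-\mathbb E\log p_m(Y_m)\to\ell<\infty$. Then along a subsequence $p_m\to\alpha p$ off a finite set, where $p\in\mathcal F_K$, $\alpha\in(0,1]$ and
$$-\mathbb E\log\big(\alpha p(Y)\big)\le\ell .$$
Consequently $Y$ has a best fit, and $h_K(Y)\le\liminf_mh_K(Y_m)$.

*Proof.* By Skorokhod's theorem, assume $Y_m\to Y$ almost surely. Pass to a subsequence along which each $(\pi_k,\mu_k,v_k)$ converges in $[0,1]\times[-\infty,\infty]\times[0,\infty]$.

The density of $\mathcal N(\mu,v)$ at $y$ is at most $\min\{v^{-1/2},\sqrt v/(y-\mu)^2\}$. So a component with $|\mu|\to\infty$, $v\to0$ or $v\to\infty$ tends to zero locally uniformly, away from at most one point. Thus $p_m\to\alpha p$ locally uniformly off a finite set, for some $\alpha\in[0,1]$ and $p\in\mathcal F_K$. It follows that $\log p_m(Y_m)\to\log(\alpha p(Y))$ almost surely.

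Since $(\log z)_+^2\le z$, we have $\mathbb E(\log p_m(Y_m))_+^2\le B$, so the positive parts are uniformly integrable. Fatou's lemma for the negative parts gives the displayed inequality, which forces $\alpha>0$. For the last two claims, take $p_m$ within $1/m$ of optimal. ∎

**Lemma 17 (Approximation).** Let $Y$ have finite variance and a bounded density $f$.

- (a) $h_K(Y)\downarrow h(Y)$ as $K\to\infty$.
- (b) If $Y$ is standardized and non-Gaussian, then $h_2(Y)<\frac12\log(2\pi e)$. Hence no best fit with $K\ge2$ is Gaussian.

*Proof.* (a) Finite Gaussian mixtures are $L^1$-dense among densities, so there are mixtures $q_m\to f$ almost everywhere. Fix $\eta\in(0,1)$ and put $p_m=(1-\eta)q_m+\eta\phi$. Since $\log p_m\ge\log(\eta\phi)$, Fatou's lemma gives $\liminf_m\mathbb E\log p_m(Y)\ge-h(Y)+\log(1-\eta)$. Let $\eta\to0$.

(b) Suppose not. Then $\phi$ is a best fit in $\mathcal F_2$. Let $q$ be the density of $\mathcal N(\mu,v)$ with $v<1$, so that $q/\phi$ is bounded. Differentiating $\mathbb E\log((1-w)\phi+wq)(Y)$ at $w=0^+$ gives $\int(f/\phi)\,q\le1$. So every convolution of $f/\phi$ with a Gaussian of variance below $1$ is at most $1$. Restricting $f/\phi$ to bounded intervals and letting $v\to0$ gives $f\le\phi$ almost everywhere. Then $f=\phi$, a contradiction. ∎

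**Lemma 18 (Regular classes).** Let $\mathcal S$ be a regular class.

- (a) The densities in $\bar{\mathcal S}$ are uniformly bounded. The maps $S\mapsto J(S)$ and $(S,S',t)\mapsto h(S+tS')$ are continuous on $\bar{\mathcal S}$ and $\bar{\mathcal S}^2\times\mathbb R$, respectively.
- (b) The family $\{Z^4:Z\in\mathcal Z\}$ is uniformly integrable.
- (c) Let $Y_m$ be a vanishing perturbation of $S$, and let $f_m$ and $f$ be their densities. Then $f_m\to f$ uniformly, $h(Y_m)\to h(S)$, and $\mathbb E\log p(Y_m)\to\mathbb E\log p(S)$ for every mixture $p$.

*Proof.* We first note that entropies converge whenever densities converge pointwise, are uniformly bounded and have bounded second moments. Indeed, $|f\log f|\le Cf^{3/4}$, and Hölder's inequality gives the uniform tail bound
$$\int_{|y|>R}f^{3/4}\le\Big(\int y^2f\Big)^{3/4}\Big(\int_{|y|>R}y^{-6}\Big)^{1/4}.$$

(a) The space $H^1(\mathbb R)$ embeds continuously into the bounded uniformly continuous functions. So the densities are uniformly bounded, and convergence in $\bar{\mathcal S}$ implies uniform convergence. The density $y\mapsto\mathbb E f(y-tS')$ of $S+tS'$ is therefore pointwise continuous in $(S,S',t)$, and the first paragraph applies. Continuity of $J$ holds by definition.

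(b) Write $Z=\sum_jb_jU_j$. Split $U_j=U_j'+U_j''$, where $U_j'$ is the centered truncation of $U_j$ at level $R$, and split $Z=Z'+Z''$ accordingly. By Hoeffding's lemma, $Z'$ is sub-Gaussian with a constant depending only on $R$. Also $\mathbb E Z''^4\le3\max_j\mathbb E U_j''^4$, which tends to zero uniformly as $R\to\infty$. These two facts give uniform integrability.

(c) The densities of $S^{(m)}$ converge uniformly to the uniformly continuous function $f$, and $t_mZ_m\to0$ in probability. Hence $f_m\to f$ uniformly, and the entropies converge. The last claim holds because $\log p$ grows at most quadratically and the fourth moments are bounded. ∎

This also justifies the second example after Definition 1. Its square roots are bounded in $H^2$ and have uniformly small $L^2$ tails, so they are precompact in $H^1$. Its constraints pass to limits because $\mathrm{KL}(f\|\phi)=h(\phi)-h(f)$ is continuous along such limits.

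**Lemma 19 (Determinant bound).** Let $\Delta$ have zero diagonal, put $t_i^2=\sum_j\Delta_{ij}^2$, and let $\lambda\ge1$. Then
$$
2\log|\det(I+\Delta)|\le\lambda^{-1}t_1^2+\lambda\sum_{i\ge2}t_i^2,\qquad \mathcal C(I+\Delta)\le\sum_it_i^2 .
$$

*Proof.* Divide the first row by $\sqrt\lambda$ and multiply the first column by $\sqrt\lambda$. This preserves the determinant and the diagonal. Apply Hadamard's inequality and $\log(1+x)\le x$. For the second claim, row $i$ contributes at most $t_i^2/(1+t_i^2)$. ∎

## B Proofs for Sections 3 and 4

### B.1 Proofs for the identification theorem

**Proof of Lemma 10.** Consider three curves of mixtures through $p$ at $u=0$:

- the shifts $p(y-u)$;
- the dilations $e^up(e^uy)$;
- the mixtures with every $v_k$ replaced by $v_k+u$.

Each curve changes only means and variances. The derivatives of $\log p$ along them are $-s$, $\;1+ys$ and $\frac12p''/p=\frac12(s'+s^2)$. Lemma 15 permits differentiation under the expectation, so stationarity gives the three identities.

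For standardized $Y$, they imply $\mathbb E(s(Y)+Y)^2=\mathbb E s(Y)^2-1$. If this vanishes and $Y$ has a density, then $s(y)=-y$ on a set of positive measure. Since $s$ is real analytic, $p=\phi$.

Now let $J(Y)<\infty$ and let $f$ be the density of $Y$. Since $s$ is Lipschitz, both $sf$ and $(sf)'$ are integrable. Hence $\int(sf)'=0$, which is Stein's identity $\mathbb E[\rho s]=-\mathbb E s'$. Thus $\mathbb E[\rho s]=\mathbb E s^2$, and Cauchy–Schwarz gives $\mathbb E s^2\le J(Y)$. ∎

**Proof of Lemma 11.** Let $g_m$, $g$ and $\bar g_m$ be the square roots of the densities of $S^{(m)}$, $S$ and $Y_m$. Write $t=t_m$ and $Z=Z_m$. For fixed $y$, let $\mathbb E_Z$ and $\|\cdot\|_Z$ denote expectation and $L^2$ norm over $Z$. Define
$$
a=g_m(y-tZ),\qquad \xi=\frac{a-g_m(y)}t,\qquad \zeta=\frac{a-\bar g_m(y)}t .
$$
Note that $\bar g_m(y)=\|a\|_Z$. Constants $C$ below do not depend on $m$.

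*Difference quotients.* We have $\xi=-Z\int_0^1g_m'(y-utZ)\,du$. Put $\omega(x)=\sup_{|u|\le x}\|g'(\cdot-u)-g'\|_2$, which is bounded and tends to $0$ as $x\to0$. For each value of $Z$,
$$
\|\xi+Zg'\|_{L^2(dy)}\le|Z|\big(\|g_m'-g'\|_2+\omega(t|Z|)\big).
$$
By Lemma 18(b), the function $e_m(y)=\|(1+|Z|)(\xi+Zg'(y))\|_Z$ therefore tends to $0$ in $L^2(dy)$.

The triangle inequality gives $|\bar g_m-g_m|\le t\|\xi\|_Z$, so $|\zeta|\le|\xi|+\|\xi\|_Z$. Consequently
$$
\|\xi\|_Z+\|\zeta\|_Z+\|Z\zeta\|_Z\le C(|g'|+e_m). \tag{2}
$$

*The score.* By (2), $\bar g_m\to g$ in $L^2$. By (C3), $\|\bar g_m'\|_2\le\|g_m'\|_2\to\|g'\|_2$. So $\bar g_m'\to g'$ weakly, and the norm bound makes the convergence strong.

*The conditional mean.* Put $u_m(y)=t^{-1}\bar g_m(y)\,\mathbb E[Z\mid Y_m=y]$. Where $\bar g_m>0$, Bayes' rule, the identity $a=\bar g_m+t\zeta$ and $\mathbb E Z=0$ give
$$
u_m=\frac{\mathbb E_Z[Za^2]}{t\,\bar g_m}=2\,\mathbb E_Z[Z\xi]+R_m,\qquad R_m=\frac{t\,\mathbb E_Z[Z\zeta^2]}{\bar g_m}.
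$$
Where $\bar g_m=0$, we have $a=0$ almost surely, and $u_m=2\mathbb E_Z[Z\xi]+R_m$ holds with $u_m=R_m=0$. The first term tends to $-2g'$ in $L^2$, because $|\mathbb E_Z[Z\xi]+g'|\le e_m$.

For the remainder, put $\beta_m=t\|\zeta\|_Z/\bar g_m$, and set $\beta_m=0$ where $\bar g_m=0$. Since $t\|\zeta\|_Z=\|a-\bar g_m\|_Z\le2\bar g_m$, we have $\beta_m\le2$. Cauchy–Schwarz and (2) give
$$|R_m|\le C(|g'|+e_m)\,\beta_m .$$
Every subsequence has a further subsequence along which $e_m\to0$ and $\bar g_m\to g$ almost everywhere. Along it, $\beta_m\to0$ almost everywhere on $\{g>0\}$, by (2). Also $g'=0$ almost everywhere on $\{g=0\}$. Dominated convergence now gives $R_m\to0$ in $L^2$.

Thus $u_m\to-2g'$ and $2\bar g_m'\to2g'$ in $L^2$. The expectation in the lemma is $\int_{\{\bar g_m>0\}}(u_m+2\bar g_m')^2$, which tends to zero. ∎

**Proof of Lemma 12.** Let $p_m$ be the best fits, and let $f_m,f$ be the densities of $Y_m,S$. We begin with a subsequence attaining $\liminf_m\mathbb E s_m(Y_m)^2$ and identify a limit $q$ of $p_m$ along a further subsequence.

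In case (a), Lemma 18(c) gives $\limsup_mh_{K_m}(Y_m)\le-\mathbb E\log p(S)$ for every mixture $p$. By Lemma 17(a), this upper limit is at most $h(S)$. Also $h_{K_m}(Y_m)\ge h(Y_m)\to h(S)$. These bounds hold for the whole sequence. They prove the first claim and show that $\mathrm{KL}(f_m\|p_m)\to0$. By Pinsker's inequality, $p_m\to q:=f$ almost everywhere along a subsequence.

In case (b), Lemma 18(c) gives $\limsup_mh_K(Y_m)\le h_K(S)$. In Lemma 16 this forces $\alpha=1$. So along a subsequence, $p_m$ converges almost everywhere to a best fit $q$ for $S$.

In both cases, Lemma 10 and (C3) give
$$\mathbb E s_m(Y_m)^2\le J(S^{(m)})\to J(S). \tag{3}$$
Let $I$ be a compact interval in the open set $\{f>0\}$. For large $m$, the densities $f_m$ are bounded below on $I$. By (3), the functions $s_m=(\log p_m)'$ are then bounded in $L^2(I)$. So the functions $\log p_m$ are equicontinuous on $I$ and converge there uniformly to $\log q$.

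It follows that $s_m\sqrt{f_m}\to(\log q)'\sqrt f$ weakly in $L^2(I)$. Apply weak lower semicontinuity on finite disjoint unions of such intervals, and let them exhaust $\{f>0\}$. This gives
$$
\liminf_m\mathbb E s_m(Y_m)^2\ge\mathbb E\big[(\log q)'(S)^2\big].
$$
In case (a), the right side is $J(S)$, which matches (3). In case (b), it exceeds $1$ by Lemmas 17(b) and 10. ∎

**Proof of Proposition 13.** For $t>0$, let $p\in\mathcal F_K$ be any best fit for $Y=S+tZ$, and put
$$\Lambda=-t^{-1}\,\mathbb E[Zs(Y)].$$
Let $\rho$ be the score of $Y$. By Lemma 10, (C3) and Cauchy–Schwarz,
$$
\big|\Lambda-\mathbb E s(Y)^2\big|=\Big|\mathbb E\Big[\big(t^{-1}\mathbb E[Z\mid Y]+\rho(Y)\big)s(Y)\Big]\Big|
\le\sqrt{J(S)}\;\big\|t^{-1}\mathbb E[Z\mid Y]+\rho(Y)\big\|_{L^2}. \tag{4}
$$
The right side involves neither $K$ nor $p$. By Lemma 11, it tends to zero along every vanishing perturbation.

*Lower bounds on $\Lambda$.* For part (a), we claim that $\Lambda>J(S)-\eta$ whenever $K$ is large and $t$ is small, uniformly in $S$, $Z$ and $p$. Otherwise, compactness of $\bar{\mathcal S}$ gives a vanishing perturbation with $K_m\to\infty$ and $\Lambda_m\le J(S^{(m)})-\eta$. This contradicts (4) and Lemma 12(a).

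For part (b), we claim that for some $\eta_0,r>0$, we have $\Lambda>1+\eta_0$ for all $K\ge2$, $S\in\mathcal S$, $Z\in\mathcal Z$ and $0<t\le r$. Otherwise, there is a vanishing perturbation of some $S\in\mathcal S$ with $\limsup_m\Lambda_m\le1$. Pass to a subsequence on which $K_m$ is constant or tends to infinity. Then (4), Lemma 12 and $J(S)>1$ give a contradiction.

*Integration.* Fix $K<\infty$, $S$ and $Z$, and suppose that $\Lambda>b$ for all $0<t\le r$. By Lemma 16, the function
$$F(t)=h_K(S+tZ)-bt^2/2$$
is lower semicontinuous, so it attains its minimum on $[0,r]$.

Take $t\in(0,r]$ and a best fit $p$ for $S+tZ$. The function $u\mapsto-\mathbb E\log p(S+uZ)-bu^2/2$ dominates $F$ and agrees with it at $u=t$. It is differentiable by Lemma 15, and its derivative at $t$ is $t(\Lambda-b)>0$. So $F$ takes a smaller value just to the left of $t$. The minimum is therefore attained at $0$, which proves both inequalities.

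The case $K=\infty$ follows from Lemma 17(a). ∎

**Proof of Theorem 14.** Call $(S,S')\in\bar{\mathcal S}^2$ *admissible* if the two laws are not both Gaussian. Admissible pairs form a compact set. By (C1), (C3) and Lemma 18(a),
$$
\gamma=\min_{\text{admissible}}\big[N(S)J(S)-N(S')\big]>0 .
$$
Apply Proposition 13(a) with $\eta=\gamma/2$, obtaining $K_1$ and $r\le1$. Using $e^x\ge1+x$ and $N(S)\le N_K(S)\le1$, we get
$$
N_K(S+tZ)\ge N_K(S)+t^2\big(N(S)J(S)-\gamma/2\big) \tag{5}
$$
for $K_1\le K\le\infty$ and $0\le t\le r$.

*Slack in the classical inequality.* There is $\kappa_1\in(0,\min\{1,\gamma/2\}]$ such that, for all admissible pairs,
$$
N(S+tS')\ge N(S)+t^2\big(N(S')+\kappa_1\big),\qquad |t|\le1. \tag{6}
$$
For $|t|\le r$, this follows from (5) with $K=\infty$ and $Z=\pm S'$. For $r\le|t|\le1$, it follows from strictness in (C2), Lemma 18(a) and compactness.

Discard the zero entries of $a$ and order the rest so that $|a_1|\ge|a_2|\ge\cdots$. Put $Y=\sum_ja_jS_j$ and $x=1-a_1^2$. Apply (6) to the pairs of indices $(1,2),(3,4),\dots$. Then apply (C2) across these pairs and any remaining term. Since $\sum_ka_{2k}^2\ge x/2$, we obtain
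$$
N(Y)\ge\sum_ja_j^2N(S_j)+\kappa_1x/2. \tag{7}
$$

*Choice of $K_0$.* Put $\tau=r^2/2$. By compactness and Lemma 12(a) with $t_m=0$, we have $N_K\to N$ uniformly on $\bar{\mathcal S}$. Choose $K_0\ge\max\{2,K_1\}$ so that $N_K-N\le\kappa_1\tau/4$ on $\bar{\mathcal S}$ for all $K\ge K_0$.

*Case 1: $x\ge\tau$.* Since $N_K(Y)\ge N(Y)$, inequality (7) gives
$$N_K(Y)\ge\sum_ja_j^2N_K(S_j)+\kappa_1x/4 .$$

*Case 2: $0<x<\tau$.* Write $Y=a_1(S_1+tZ)$, where $Z\in\mathcal Z$ and $t^2=x/(1-x)\le r^2$. Every pair $(S_1,S_j)$ with $j\ge2$ is admissible. So (5) gives
$$
N_K(Y)\ge a_1^2N_K(S_1)+\sum_{j\ge2}a_j^2\big(N(S_j)+\gamma/2\big)\ge\sum_ja_j^2N_K(S_j)+\kappa_1x/4 .
$$

The case $x=0$ is an equality. The theorem holds with $\kappa=\kappa_1/4$. ∎

**Proof of Theorem 3.** *(a)* By Fact 2, we may assume that the rows of $G$ are unit vectors. Put
$$x_i=1-\max_jG_{ij}^2,\qquad \nu_i=\sum_jG_{ij}^2N_K(S_j)\le1 .$$
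Theorem 14 gives $N_K((GS)_i)\ge\nu_i(1+\kappa x_i)$. Hadamard's inequality for the matrix with entries $G_{ij}N_K(S_j)^{1/2}$ gives $\prod_i\nu_i\ge(\det G)^2\prod_jN_K(S_j)$. Substituting both into (1),
$$
\mathcal L_K(W)-\mathcal L_K(A^{-1})\ge\frac12\sum_i\log(1+\kappa x_i)\ge\frac\kappa4\,\mathcal C(G).
$$

*(b)* Scale the rows so that $G=I+\Delta$, where $\Delta$ has zero diagonal. Then $(GS)_i=S_i+t_iZ_i$, with $Z_i\in\mathcal Z$ and $t_i\le r$. Label the sources so that the Gaussian one, if any, comes first.

Take $\eta_0$ from Proposition 13(b), and put $\lambda=1+\eta_0/2$ and $\eta=(1-\lambda^{-1})/2$. Let $r$ be the smaller of the radii in the two parts of Proposition 13. For each non-Gaussian source,
$$h_K((GS)_i)-h_K(S_i)\ge\tfrac12(1+\eta_0)t_i^2 .$$
If $S_1$ is Gaussian, then $h_K(S_1)=h(S_1)$. Proposition 13(a) with $K=\infty$, together with $h_K\ge h$, gives
$$h_K((GS)_1)-h_K(S_1)\ge\tfrac12(1-\eta)t_1^2=\tfrac12(\lambda^{-1}+\eta)t_1^2 .$$
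By Lemma 19, expression (1) is at least $\frac12\min\{\eta,\eta_0/2\}\,\mathcal C(G)$. ∎

### B.2 Proofs for local fits and the sample estimator

**Proof of Theorem 7.** Let $s_i$ be the score of $p_{\theta_i^*}$, and put $J_i=-\mathbb E s_i'(S_i)$. By Lemma 10, after relabeling we have $J_1\ge1$ and $J_i>1$ for $i\ge2$.

Write $WA=D(I+\Delta)$, with $D$ diagonal and $\Delta$ having zero diagonal. Put $\tilde p_i(y)=|D_{ii}|\,p_{\theta_i}(D_{ii}y)$, with score $\tilde s_i$, and put $V_i=(\Delta S)_i$. Then
$$
\mathcal L(W,\theta)=\log|\det A|-\log|\det(I+\Delta)|-\sum_i\mathbb E\log\tilde p_i(S_i+V_i). \tag{8}
$$
As $(W,\theta)\to(A^{-1},\theta^*)$, the parameters of $\tilde p_i$ tend to $\theta_i^*$.

The variable $V_i$ is centered, is independent of $S_i$, and has variance $t_i^2=\sum_j\Delta_{ij}^2$. The linear term in Taylor's formula therefore vanishes, and
$$
\mathbb E\log\tilde p_i(S_i+V_i)-\mathbb E\log\tilde p_i(S_i)=\mathbb E\Big[V_i^2\int_0^1(1-u)\,\tilde s_i'(S_i+uV_i)\,du\Big]=-\tfrac12\big(J_i+o(1)\big)t_i^2 .
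$$
The last step uses dominated convergence, Lemma 15 and $V_i^2\le t_i^2\|S\|^2$.

Local optimality gives $\mathbb E\log\tilde p_i(S_i)\le\mathbb E\log p_{\theta_i^*}(S_i)$. The claim follows from (8) and Lemma 19, with any $\lambda\in(1,\min_{i\ge2}J_i)$. The final statement follows from Lemmas 16 and 17(b). ∎

**Proof of Corollary 6.** *Consistency.* On $\Theta$ we have $-\log p_\theta(y)\ge c_1y^2-C_1$ for some constants $c_1,C_1>0$. The empirical second-moment matrix of $X$ has a positive definite limit. So, almost surely, $\hat W$ eventually lies in a fixed compact set of the form $\{W:c_2\|W\|_F^2-\log|\det W|\le C_2\}$.

On this set, Lemma 15 gives a uniform law of large numbers (van der Vaart, 1998, Example 19.8). Every limit point of $(\hat W,\hat\theta)$ therefore has population loss at most $\mathcal L_K(A^{-1})$. By Theorem 3(a), its matrix is separating and its densities are best fits.

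Thus $\Delta\to0$ after reordering rows. The rescaled fits $\tilde p_i$, defined as in (8), have parameters in a fixed compact set, and all their limit points are best fits for $S_i$.

*Linearization.* Let $\mathbb P_T$ denote the sample average. Since $W$ is unconstrained, the empirical version of (8) is stationary in $\Delta_{ij}$ for $i\ne j$:
$$
\big[(I+\Delta)^{-1}\big]_{ji}+\mathbb P_T\big[\tilde s_i\big(S_i+(\Delta S)_i\big)S_j\big]=0 .
$$
Expand both terms to first order. The derivative $\tilde s_i'$ is bounded and jointly continuous in its argument and parameters. The uniform law of large numbers and independence then give
$$
\tilde J_i\Delta_{ij}+\Delta_{ji}=\mathbb P_T\big[\tilde s_i(S_i)S_j\big]+o_P(\|\Delta\|),\qquad \tilde J_i=-\mathbb E\tilde s_i'(S_i), \tag{9}
$$
where the last expectation holds the fit fixed.

By Lemmas 10 and 17(b), every limit point of $\tilde J_i$ is at least $1$, and it exceeds $1$ unless $S_i$ is Gaussian. By compactness, the $2\times2$ systems in (9) for the pairs $(\Delta_{ij},\Delta_{ji})$ eventually have uniformly bounded inverses.

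*Rate and limit law.* The functions $s_\theta(S_i)S_j$ have mean zero. By Lemma 15, they are Lipschitz in $\theta$ on compact sets, with the square-integrable constant $C(1+S_i^2)|S_j|$. They therefore form a Donsker class (van der Vaart, 1998, Example 19.7). So the sample average in (9) is $O_P(T^{-1/2})$, and hence so is $\Delta$.

If the best fits are unique, then $\tilde s_i\to s_i$ in $L^2$ and $\tilde J_i\to J_i$. We may replace $\tilde s_i$ by $s_i$ in (9) at a cost of $o_P(T^{-1/2})$ (van der Vaart, 1998, Lemma 19.24). By Lemma 10, the vector $(s_i(S_i)S_j,\ s_j(S_j)S_i)$ has covariance
$$M=\begin{pmatrix}J_i&1\\1&J_j\end{pmatrix}.$$
This is also the limiting coefficient matrix in (9). The central limit theorem gives the covariance $M^{-1}MM^{-1}=M^{-1}$.

The statements about $J_i$ follow from Lemmas 10 and 12(a). ∎

### B.3 Proofs for Section 3.2

**Proof of Theorem 8.** Put $b=K(K+1)$. All constants below depend only on $K$.

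*The source.* Expand $H(x)=-\sin^{2b}x$ as a finite sum $\sum_kc_k\cos(kx)$, and define
$$
u(x,v)=\sum_kc_ke^{-(v-1)k^2/2}\cos(kx),\qquad u_0=u(\cdot,0).
$$
Then $u(x,v)$ is the average of $u_0$ under $\mathcal N(x,v)$, and $u(\cdot,1)=H$.

Let $f=\phi\,(1+\epsilon u_0)$, where $0<\epsilon\le1/(2\|u_0\|_\infty)$. The integrals of $u_0\phi$ against $1$, $y$ and $y^2-1$ are $H(0)$, $H'(0)$ and $H''(0)$, which all vanish. So $f$ is a standardized density. It is smooth and non-Gaussian, lies between $\frac12\phi$ and $\frac32\phi$, and has finite Fisher information.

Now fix $p\in\mathcal T_K$ with common variance $v$, and put $\delta=\min\{|v-1|,1\}$.

*An upper bound on $\int u_0p$.* We have $\partial_vu=\frac12\partial_x^2u$, and $|H^{(2k)}(x)|\le C|\sin x|^{2b-2k}$ for $k\le b$. For $v\le2$, Taylor's formula at $v=1$ gives
$$
u(x,v)\le-|\sin x|^{2b}+C\sum_{k=1}^b\delta^k|\sin x|^{2b-2k}.
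$$
The right side is nonpositive when $\sin^2x$ exceeds a large constant times $\delta$. Otherwise it is at most $C'\delta^b$. For $v>2$, the bound $u\le C'\delta^b$ holds because $u$ is bounded. Averaging over the components of $p$,
$$\int u_0\,p\le C'\delta^b. \tag{10}$$

*A lower bound on $\|p-\phi\|_1$.* We use a Fourier version of the determinant criterion of Lindsay (1989). Let $\hat p$ and $\hat\phi$ be the characteristic functions. For $v\le2$ and $0\le j,l\le K$, define
$$
M_{jl}=e^{v(j-l)^2/2}\,\hat p(j-l)=\sum_k\pi_ke^{\mathrm i(j-l)\mu_k},\qquad
M'_{jl}=e^{v(j-l)^2/2}\,\hat\phi(j-l)=e^{(v-1)(j-l)^2/2}.
$$
The matrix $M$ has rank at most $K$, so $\det M=0$. The matrix $M'$ is a Vandermonde matrix with rescaled rows and columns, so
$$
|\det M'|=e^{(v-1)\sum_jj^2}\prod_{j<l}\big|e^{-(v-1)j}-e^{-(v-1)l}\big|\ge c\,\delta^{b/2}.
$$
Both matrices have bounded entries, and corresponding entries differ by at most $e^{K^2}\|p-\phi\|_1$. Since the determinant is Lipschitz on bounded sets,
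$$\|p-\phi\|_1\ge c'\delta^{b/2}. \tag{11}$$
For $v>2$, inequality (11) follows from $|\hat p(1)|\le e^{-1}$ and $\hat\phi(1)=e^{-1/2}$.

*The best fit.* We use $\log z\le(z-1)-(\sqrt z-1)^2$, the bound $f\ge\phi/2$, and $\int(\sqrt p-\sqrt\phi)^2\ge\frac14\|p-\phi\|_1^2$. With (10) and (11), these give
$$
\int f\log\frac p\phi\le\epsilon\int u_0\,p-\frac18\|p-\phi\|_1^2\le\Big(\frac{C'\epsilon}{c'^2}-\frac18\Big)\|p-\phi\|_1^2 .
$$
For small enough $\epsilon$, the right side is negative unless $p=\phi$. So $\phi$ is the unique best fit, and
$$\mathcal L_K^{\rm tied}(A^{-1})=\log|\det A|+\tfrac n2\log(2\pi e).$$
For any orthogonal $O$, the coordinates of $OS$ are standardized. Fitting $\phi$ to each of them attains this same value at $W=OA^{-1}$, which proves the theorem. ∎
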